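\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionW}{Assumption W}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ymis}{Y_{\rm mis}}

\title{A Short Proof of Consistency for Sparse Stochastic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic neural network (StoNet) turns the training of a deep network into a collection of regressions. Sun and Liang gave a convergence rate for its Lasso estimator by combining three earlier theorems on linear regression, logistic regression and missing data. We give a short proof that uses none of them. The injected noise makes every regression strongly convex, and the hidden layers are so narrow relative to this noise that one inequality handles all layers and both types of output. The original proof uses premises that its statement omits, chiefly that the imputed data follow the working model and that the covariates are centered. We make them explicit, show by counterexamples that the theorem is false without these two, and bound the cost of removing each.
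\end{abstract}

\section{Introduction}

Sparse learning is well understood for linear models, and the StoNet \cite{LSL} is a device for carrying that understanding over to deep networks. Sun and Liang \cite{SL} base a method of uncertainty quantification on it. Their main result, Theorem 1, concerns the imputation regularized-optimization (IRO) algorithm with the Lasso penalty. It says that every iteration estimates its population target at an explicit rate $r_n$, and that the iterates are consistent when the population update is a contraction. Their proof approximates the covariance of each hidden layer and then invokes the Lasso theorem of Meinshausen and Yu \cite{MY}, the logistic theorem of Huang, Ma and Zhang \cite{HMZ}, and the convergence theorem of Liang et al.\ \cite{IRO}.

This paper obtains the same rates directly. Consider a neuron fed by a hidden layer of width $d$ and noise variance $\sigma^2$. The covariance of its covariates has smallest eigenvalue at least $\kappa\asymp\sigma^2$, and the assumptions of \cite{SL} force $d=O(1/\kappa)$. If $\lambda$ is the penalty level, fitting \emph{all} $d$ coefficients costs a variance of $O(d\lambda^2/\kappa)=O(\lambda^2/\kappa^2)$. But $r_n$ already allows $\lambda^2/\kappa^2$ for the shrinkage of a \emph{single} coefficient. We therefore need no cone condition, no upper eigenvalue bound, no count of selected variables, and no separate theory for logistic regression.

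One qualification is necessary. Part (i) of the theorem is false under its printed hypotheses alone, so we do not prove that literal statement. We prove both parts, for both output layers and for growing depth and widths, under the premises on which the original proof operates. Section \ref{sec:consistency} lists these premises and says where \cite{SL} uses them.

\paragraph{Related Works}
The ingredients of our argument come from four sources.

\noindent{\it $\bullet$ Stochastic Neural Networks.} The idea that injected noise yields an eigenvalue of order $\sigma^2$, and the summation of errors over neurons, are from \cite{SL}. The closest later work is that of Kim, Sun and Liang \cite{KSL}, who assume widths sublinear in the sample size and drop the penalty. We keep the penalty and deduce the narrowness from the hypotheses of \cite{SL}.

\noindent{\it $\bullet$ Lasso.} Lemma \ref{lem:basic} is a version of the usual basic inequality \cite{BRT}. Projection of the noise appears in \cite{DHL}, its excess over a threshold in \cite{DJ}, and Lasso bounds in expectation in \cite{BT}.

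\noindent{\it $\bullet$ Smallest Singular Values.} Lemma \ref{lem:eigen} follows the standard combination of a small-ball estimate with a net \cite{LPRT}; see also \cite{KM}. Remark \ref{rem:wide} uses Oliveira's transfer principle \cite{Ol}.

\noindent{\it $\bullet$ EM Algorithms.} Part (ii) is the perturbed contraction argument of \cite{IRO} and \cite{BWY}.

Section \ref{sec:model} describes the model, Section \ref{sec:learning} states the results, Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:conclusion} concludes. The whole proof of the theorem is in Appendix \ref{app:proofs}. Appendix \ref{app:ext} proves two extensions on which it does not depend.

\section{The StoNet Model}\label{sec:model}

A StoNet with $h$ hidden layers and input $X\in\mathbb{R}^p$ is given by
\begin{equation}\label{eq:stonet}
Y_1=b_1+w_1X+e_1,\qquad Y_l=b_l+w_l\Psi(Y_{l-1})+e_l,\quad l=2,\dots,h+1,
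\end{equation}
where $\Psi$ applies an activation $\psi$ coordinatewise and the $e_l\sim N(0,\sigma_l^2I_{d_l})$ are independent. The right-hand sides without $e_l$ are the \emph{pre-activations}. The response is $Y=Y_{h+1}$, and $\Ymis=(Y_1,\dots,Y_h)$ is latent. For a logistic output layer, the coordinates of $Y$ are instead independent Bernoulli variables whose logits are the last pre-activations, the temperature being a constant absorbed into them.

Let $\theta\in\Theta$ collect all weights and biases, let $\mathbf{w}$ collect the weights alone, and let $\pi$ denote densities under (\ref{eq:stonet}). The dataset $D_n$ consists of $n$ independent observations from the StoNet with parameter $\theta^*\in\Theta$. As the application of the fixed-design theorem of \cite{MY} presupposes, the inputs are fixed and centered, and $\Sigma_n$ is their sample covariance matrix.

The depth, widths and variances may depend on $n$. We put $d_0=p$ and take $d_0,\dots,d_h\ge2$, so that their logarithms are positive. The letters $c,C$ denote positive constants that do not depend on $n$, the iteration or the neuron. We write $a_n\prec b_n$ if $a_n/b_n\to0$ uniformly over layers. All bounds are for large $n$.

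\begin{assumption}\label{as:1}
(i) $\Theta$ is compact. (ii) $\psi$ is Lipschitz, and $\psi$ and all input coordinates are bounded in absolute value by a constant $B\ge1$. (iii) $\sigma_1\le\dots\le\sigma_{h+1}\le C$, and $d_l\sigma_l^2\le C$ for $1\le l\le h$.
\end{assumption}

This follows from Assumptions 1 and 3 of \cite{SL}. Their Assumption 2 is not needed.

\section{Sparse StoNet Learning}\label{sec:learning}

\subsection{The Imputation Regularized-Optimization Algorithm}

The algorithm starts at some $\hat\theta^{(0)}\in\Theta$. Iteration $t$ draws $\Ymis$ for each observation from $\pi(\Ymis\mid Y,X,\hat\theta^{(t-1)})$, and then computes $\hat\theta^{(t)}$ by one Lasso regression per neuron on these pseudo-complete data. So that the problem separates in this way, $\Theta$ is a product of convex sets, one for each neuron.

Consider a neuron of layer $l$ with responses $y_i$. Let $V$ be the $n\times d_{l-1}$ matrix of its covariates. The rows $V_i$ are the inputs if $l=1$, and the imputed values of $\Psi(Y_{l-1})$ otherwise. The estimate $(\hat b,\hat w)$ minimizes
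\begin{equation}\label{eq:lasso}
\frac1n\sum_{i=1}^n\big\{A(b+w^TV_i)-y_i(b+w^TV_i)\big\}+\lambda_l\big(\|w\|_1+\alpha|b|\big)
\end{equation}
over the neuron's factor of $\Theta$. Here $A(z)=z^2/2$ for a linear neuron, $A(z)=\log(1+e^z)$ for a logistic one, and $0\le\alpha\le1/B$. The choice $\alpha=0$ leaves the bias unpenalized. For tanh or sigmoid with inputs scaled to $[-1,1]$, the choice $\alpha=1$ penalizes all of $\theta$.

The target at iteration $t$ is the working true parameter $\theta_*^{(t)}=M(\hat\theta^{(t-1)})$, where
\[
M(\theta)=\arg\max_{\theta'\in\Theta}\E_\theta\log\pi(Y,\Ymis\mid X,\theta').
\]
The expectation is under $\pi(Y\mid X,\theta^*)\,\pi(\Ymis\mid Y,X,\theta)$, averaged over the inputs. As in \cite{SL}, $M$ is taken to be single-valued.

\subsection{Consistency of Sparse StoNets}\label{sec:consistency}

Let $\phi_{\min}(m\mid\Sigma)$ be the minimum of $v^T\Sigma v$ over unit vectors with at most $m$ nonzero coordinates. Let $q_l\ge1$ bound the number of nonzero coefficients of each neuron of layer $l$ in each $\theta_*^{(t)}$. The next three assumptions correspond to Assumptions 3--5 of \cite{SL}.

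\begin{assumption}\label{as:2}
(i) $\liminf_n\phi_{\min}(\min\{n,p\}\mid\Sigma_n)\ge\kappa_{\min}>0$.
(ii) For some $s\in[0,1]$ we have $\eta_n:=\max_l q_l/d_{l-1}^s\to0$, and
\[
\frac{\kappa_{\min}^2}{\sigma_1^2}\succ\frac{hd_1p^s\log p}{n},\qquad
\frac{\sigma_{l-1}^4}{\sigma_l^2}\succ\frac{hd_ld_{l-1}^s\log d_{l-1}}{n}\quad(2\le l\le h+1).
\]
\end{assumption}

\begin{assumption}\label{as:3}
A linear layer has $\lambda_l\asymp\sigma_l(\log d_{l-1}/n)^{1/2}$, with $\lambda_1\ge B\sigma_1(2\log p/n)^{1/2}$. A logistic layer has $\lambda_l\asymp(\log d_{l-1}/n^{1-\varepsilon})^{1/3}$ for some $\varepsilon\in(0,1)$.
\end{assumption}

These are the levels of \cite{SL} divided by $n$, because (\ref{eq:lasso}) is an average. We take the unspecified constant of the first layer to reach the usual universal threshold.

\begin{assumption}\label{as:4}
$M$ is differentiable on $\Theta$, and $\|\partial M/\partial\theta\|_{\rm op}\le\rho^*<1$.
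\end{assumption}

The following premises appear in the proofs of \cite{SL} but not in their statement.

\begin{assumptionW}
(W1) $\psi$ is differentiable, with $|\psi'|$ bounded away from zero on bounded intervals. The entries of $\theta$ and all pre-activations are bounded in absolute value by a constant $R$, uniformly over $\Theta$.
(W2) Given $\theta_*^{(t)}$, the pseudo-complete data of iteration $t$ are $n$ independent observations from the StoNet with that parameter.
\end{assumptionW}

The proof of their Lemma 2 bounds the parameters and pre-activations by constants and restricts to activations with nonvanishing derivative, which is (W1). It also writes each imputed layer as its pre-activation plus independent Gaussian noise. The proof of their Theorem 1 then applies results for correctly specified regressions with coefficients $\theta_*^{(t)}$. We formalize these two steps as (W2).

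That proof also uses covariance matrices where \cite{MY} requires Gram matrices, and so treats the covariates as centered. We do not assume this. Instead, with $\bar V_l^{(t)}$ the average covariate vector of layer $l$ at iteration $t$, we keep track of
\[
\omega_n=1+\sup_{l,t}\E\|\bar V_l^{(t)}\|^2 .
\]
Centered covariates give $\omega_n=1$. More generally, $\omega_n=O(1)$ if the hidden widths are bounded, or if the largest eigenvalues of the Gram matrices $V^TV/n$ are bounded.

Two lemmas carry the proof. The first supplies strong convexity.

\begin{lemma}\label{lem:eigen}
Let $\psi$ be as in Assumption \ref{as:1} and (W1). Let $V$ be an $n\times d$ matrix with entries $\psi(m_{ij}+\sigma g_{ij})$, where the $m_{ij}\in[-R,R]$ are fixed and the $g_{ij}$ are independent standard Gaussians. Suppose $d\ge2$, $d\sigma^2\le C$ and $n\sigma^2\succ\log d$. Then the sample covariance matrix $\Sigma$ of $V$ satisfies $\Sigma\succeq c\sigma^2I$ with probability at least $1-e^{-cn}$.
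\end{lemma}

The second is deterministic and covers both choices of $A$.

\begin{lemma}\label{lem:basic}
Consider (\ref{eq:lasso}) under (W1), with penalty level $\lambda$. Suppose the rows of $V$ have average $\bar V$ and sample covariance $\Sigma\succeq\kappa I$, where $0<\kappa\le1$. Let $(b,w)$ be feasible with $\|w\|_0\le q$, and put $e_i=y_i-A'(b+w^TV_i)$ and $N(a,v)=\|a\one+Vv\|/\sqrt n$. If $\xi\ge0$ satisfies
\begin{equation}\label{eq:noise}
n^{-1}e^T(a\one+Vv)+\alpha\lambda|a|\le\xi N(a,v)+\lambda\|v\|_1\quad\text{for all }(a,v),
\end{equation}
then
\begin{equation}\label{eq:basic}
\|\hat w-w\|^2+\frac{|\hat b-b|^2}{1+\|\bar V\|^2}\le C\Big(\frac{\xi^2}{\kappa}+\frac{q\lambda^2}{\kappa^2}\Big).
\end{equation}
\end{lemma}

Up to constants, the rate in \cite{SL} for a linear output layer is
\[
r_n=\frac{\sigma_1^2}{\kappa_{\min}^2}d_1p^s\frac{\log p}{n}+\sum_{l=2}^{h+1}\frac{\sigma_l^2}{\sigma_{l-1}^4}d_ld_{l-1}^s\frac{\log d_{l-1}}{n}.
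\]
For a logistic output layer, the term $l=h+1$ is replaced by
\begin{equation}\label{eq:logit}
\frac{1}{\sigma_h^4}d_{h+1}d_h^s\frac{(\log d_h)^{2/3}}{n^{2(1-\varepsilon)/3}}.
\end{equation}
Assumption \ref{as:2}-(ii) makes each linear term $o(1/h)$, so $r_n=o(1)$ for a linear output. It does not control (\ref{eq:logit}). In the logistic case we therefore read the assertion $r_n=o(1)$ of \cite{SL} as the requirement that (\ref{eq:logit}) tend to zero. The displayed bounds below do not use this requirement.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} and W hold, with a linear or logistic output layer.
\begin{itemize}
\item[(i)] Uniformly over $t\ge1$,
\[
\E\|\hat{\mathbf w}^{(t)}-\mathbf w_*^{(t)}\|^2\le C\eta_nr_n,\qquad
\E\|\hat\theta^{(t)}-\theta_*^{(t)}\|^2\le C\omega_n\eta_nr_n.
\]
\item[(ii)] If Assumption \ref{as:4} also holds, then
\[
\E\|\hat\theta^{(t)}-\theta^*\|\le(\rho^*)^t\operatorname{diam}\Theta+\frac{C\sqrt{\omega_n\eta_nr_n}}{1-\rho^*}.
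\]
\end{itemize}
In particular, when $\omega_n=O(1)$, part (i) gives $\E\|\hat\theta^{(t)}-\theta_*^{(t)}\|^2\prec r_n=o(1)$ uniformly in $t$, and part (ii) gives $\|\hat\theta^{(t)}-\theta^*\|\overset{p}{\to}0$ as $n,t\to\infty$ with $(\rho^*)^t\operatorname{diam}\Theta\to0$.
\end{theorem}

The last sentence is the conclusion of Theorem 1 of \cite{SL}. Their part (ii) also refers to almost every dataset. Since the model changes with $n$, we take this to mean convergence conditional on $D_n$, outside a set of datasets whose probability tends to zero, and we prove it in that sense.

\begin{remark}\label{rem:wide}
Since $\Sigma_n$ has rank below $n$, Assumption \ref{as:2}-(i) forces $p<n$. The result is not confined to this case. For $p\ge n$, Theorem \ref{thm:main} holds with Assumption \ref{as:2}-(i) replaced by $\phi_{\min}(m\mid\Sigma_n)\ge\kappa_{\min}$, for a constant $\kappa_{\min}\in(0,1]$ and an integer $m\ge1+50B^2q_1/\kappa_{\min}$, provided that $\lambda_1\ge7B\sigma_1(\log p/n)^{1/2}$.
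\end{remark}

Premise (W2) holds exactly for a step taken from $\theta^*$. At a general iterate it is an idealization, since the working model may be misspecified and the responses are reused. We do not claim that the algorithm satisfies it. The same proof gives a bound that holds without it.

\begin{proposition}\label{prop:KL}
Let $P_t$ be the joint law of $\theta_*^{(t)}$ and the pseudo-complete data of iteration $t$, under any method of imputation. Let $P_t^0$ be the law that satisfies (W2) and has the same marginal for $\theta_*^{(t)}$. Put $K_n=\sup_t{\rm KL}(P_t\,\|\,P_t^0)$. Without (W2), the displayed bounds of Theorem \ref{thm:main} hold with $\eta_n$ replaced by $\max_l(q_l+K_n)/d_{l-1}^s$.
\end{proposition}

\section{Two Illustrative Examples}\label{sec:examples}

Both examples satisfy Assumptions 1--4 of \cite{SL} and (W1), and both violate the bound $\E\|\hat\theta^{(1)}-\theta_*^{(1)}\|^2=O(r_n)$. They have one hidden layer, one linear output, $s=1$, $\sigma_1=\sigma_2=\sigma$, and exact imputation. The sample size is a power of two, and the inputs are $p$ mean-zero columns of a Hadamard matrix, so $\Sigma_n=I$.

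In each case the choice of $\Theta$ enforces sparsity at every iteration, and the growth conditions reduce to $d_1\sigma^2\to0$ and $r_n\to0$. Assumption 2 of \cite{SL} asks that $\theta^*$ be the unique, well-separated minimizer of the mean squared distance between the noise-free network and $\E(Y\mid X)$.

\subsection{The Working Model Premise Cannot Be Dropped}

Take $\psi=\tanh$, $\sigma^2=n^{-0.2}$, $p=\lceil n^{0.45}\rceil$, $d_1=\lceil n^{0.05}\rceil$ and $m=\lceil n^{0.4}\rceil$. Then $r_n\asymp n^{-0.7}\log n$. Hidden neurons 1 and 2 have biases in $[-20,0]$, their first $m$ input weights in $[0,1/m]$, and output weights fixed at $20$. All other parameters are fixed at zero.

In $\theta^*$ all free parameters are zero, so $\E(Y\mid X)=0$. The two pre-activations satisfy $|\tanh z_1+\tanh z_2|\ge c|z_1+z_2|$. By the sign constraints, the mean square of $z_1+z_2$ is at least $\|\theta-\theta^*\|^2$. This gives the required separation.

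Start with both biases at $-20$ and all input weights zero. Given $Y$, the imputed pair $(y_1,y_2)$ has density proportional to $e^{-H/(2\sigma^2)}$, where
\[
H=(y_1+20)^2+(y_2+20)^2+(Y-20\tanh y_1-20\tanh y_2)^2.
\]
Suppose $|Y|\le1$, which has probability tending to one. Then $H\le500$ on a fixed disc about $(-20,2)$. On the strip $|y_1-y_2|\le1$, either both coordinates are at least $-2$ or both are below $-1$, so $H\ge\min\{2\cdot18^2,29^2\}=648$. Since $\int e^{-H}\le C$, the strip has conditional probability at most $Ce^{-74/\sigma^2}$. Thus $y_1-y_2$ is symmetric and exceeds one in absolute value with probability tending to one.

The imputed pairs are i.i.d.\ and do not depend on the inputs, so the input weights of $\theta_*^{(1)}$ vanish. Put $Z_{kj}=n^{-1}\sum_iX_{ij}y_k^{(i)}$. Given the values $|y_1^{(i)}-y_2^{(i)}|$, the difference $Z_{1j}-Z_{2j}$ is a Rademacher sum, and its variance exceeds $1/(2n)$ with probability tending to one. The Paley--Zygmund inequality gives $P(|Z_{1j}-Z_{2j}|\ge n^{-1/2}/2)\ge c$. The variables $Z_{1j}$ and $Z_{2j}$ have the same law, which is symmetric because column $j$ is balanced. Hence $P(Z_{1j}\ge n^{-1/2}/4)\ge c$.

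For $j\le m$, the $j$th fitted weight of neuron 1 is $\min\{(Z_{1j}-\lambda_1)_+,1/m\}$, and $\lambda_1\prec n^{-1/2}\prec1/m$. Therefore
\[
\E\|\hat{\mathbf w}^{(1)}-\mathbf w_*^{(1)}\|^2\ge cm/n\asymp n^{-0.6}\succ r_n.
\]

\subsection{Uncentered Covariates Spoil the Rate for the Biases}

Take the sigmoid activation, $\sigma^2=n^{-0.5}$, $p=d_1=\lceil n^{0.4}\rceil$ and $m=\lceil n^{0.3}\rceil$. Then $r_n\asymp n^{-0.1}\log n$. Fix the first layer at zero. The output neuron has coefficients $u(b^\circ,w^\circ)$ with $1-1/\log n\le u\le1$, where $b^\circ=1/n-1/2$ and $w^\circ$ has $m$ entries equal to $1/m$ and the rest zero. Let $\theta^*$ correspond to $u=1$. The noise-free network equals $u/n$ and $\E(Y\mid X)=1/n$, so the minimizer is unique. Separation is automatic because $\operatorname{diam}\Theta\to0$.

Start at $\theta^*$, so that (W2) holds at $t=1$ with $\theta_*^{(1)}=\theta^*$. Then $Y=Z+e_2$, where $Z=b^\circ+(w^\circ)^T\Psi(Y_1)$ satisfies $\E Z^2\le n^{-2}+\sigma^2/m$. The derivative of (\ref{eq:lasso}) in $u$ is at least $\lambda_2-n^{-1}\sum_iZ^{(i)}Y^{(i)}$, and
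\[
\E\Big|\frac1n\sum_iZ^{(i)}Y^{(i)}\Big|\le\E Z^2+\sigma(\E Z^2/n)^{1/2}=O(n^{-0.8})\prec\lambda_2 .
\]
With probability tending to one, the fitted $u$ is therefore the left endpoint. The squared error of the bias is then of order $(\log n)^{-2}\succ r_n$. The proof of Theorem \ref{thm:main}-(i) uses (W2) only at the iteration in question, so $\omega_n$ cannot be removed from that one-step bound.

\section{Conclusion}\label{sec:conclusion}

The rate for sparse StoNets follows from an eigenvalue bound, the basic inequality for the Lasso, and the relation $d_l\sigma_l^2=O(1)$. Consistency then follows by summing a geometric series. Neither the original argument nor ours shows that the actual iterates stay close to the working model. Finding conditions on the network and the starting point that control $K_n$ is left open.

\appendix

\section{Theoretical Proofs}\label{app:proofs}

Besides the Gaussian tail bound, we use three textbook facts.
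\begin{itemize}
\item Paley--Zygmund: $P(Z^2\ge\frac12\E Z^2)\ge(\E Z^2)^2/(4\E Z^4)$.
\item Hoeffding: if $k$ independent events each have probability at least $\delta$, the probability that fewer than $k\delta/2$ occur is at most $e^{-k\delta^2/2}$.
\item The unit sphere of $\mathbb{R}^d$ has a $\delta$-net with at most $(1+2/\delta)^d$ points.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:eigen}}
\begin{proof}
Let $g,g'$ be independent standard Gaussians and $|m|\le R$. The difference $D=\psi(m+\sigma g)-\psi(m+\sigma g')$ satisfies $|D|\le C\sigma|g-g'|$ always, and $|D|\ge c\sigma|g-g'|$ when $|g|,|g'|\le1$. So each entry of $V$ has variance $\E D^2/2\ge c\sigma^2$ and fourth central moment at most $\E D^4\le C\sigma^4$.

Fix a unit vector $v$ and put $Z_i=v^T(V_{2i}-V_{2i-1})$ for $i\le n/2$. The entries of $V$ are independent, so the $Z_i$ are independent, with variance at least $c\sigma^2$ and fourth central moment at most $C\sigma^4$. Thus $\E Z_i^4\le8(\E Z_i)^4+C\sigma^4\le C(\E Z_i^2)^2$, and Paley--Zygmund gives $P(Z_i^2\ge c\sigma^2)\ge c$. Since $v^T\Sigma v\ge(2n)^{-1}\sum_iZ_i^2$, Hoeffding's inequality yields constants $c_0,c_1>0$ with
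\[
P(\|\Sigma^{1/2}v\|<2c_0\sigma)\le e^{-c_1n}.
\]

Take a net of the unit sphere with mesh $c_0\sigma/(B\sqrt d)$. The logarithm of its size is at most
\[
d\log(1+C\sqrt d/\sigma)\le d\log d+C\sqrt d/\sigma\le C\sigma^{-2}\log d=o(n).
\]
With probability at least $1-e^{-c_1n/2}$, every point $v$ of the net thus has $\|\Sigma^{1/2}v\|\ge2c_0\sigma$. As $\|\Sigma^{1/2}\|_{\rm op}\le(\operatorname{tr}\Sigma)^{1/2}\le B\sqrt d$, every unit vector then has $\|\Sigma^{1/2}v\|\ge c_0\sigma$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:basic}}
\begin{proof}
For every $(a,v)$,
\begin{equation}\label{eq:N}
N(a,v)^2=(a+\bar V^Tv)^2+v^T\Sigma v .
\end{equation}
Take $(a,v)=(\hat b-b,\hat w-w)$ and $N=N(a,v)$. By (\ref{eq:N}), $\|v\|\le N/\sqrt\kappa$ and $|a|\le(1+\|\bar V\|)N/\sqrt\kappa$, so it suffices to bound $N$.

Let $\gamma=\min_{[-R,R]}A''>0$. Since $w$ has at most $q$ nonzero entries, $\|w\|_1-\|\hat w\|_1\le2\sqrt q\|v\|-\|v\|_1$. Compare (\ref{eq:lasso}) at $(\hat b,\hat w)$ and at $(b,w)$, and apply Taylor's theorem to $A$:
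\begin{equation}\label{eq:compare}
\frac\gamma2N^2\le n^{-1}e^T(a\one+Vv)+\alpha\lambda|a|+2\lambda\sqrt q\|v\|-\lambda\|v\|_1 .
\end{equation}
By (\ref{eq:noise}), the right-hand side is at most $(\xi+2\lambda\sqrt{q/\kappa})N$. Hence $N\le(2/\gamma)(\xi+2\lambda\sqrt{q/\kappa})$, which gives (\ref{eq:basic}).
\end{proof}

\subsection{Proof of Part (i) of Theorem \ref{thm:main}}\label{app:parti}
\begin{proof}
Fix $t$ and a neuron of layer $l$, and condition on $\theta_*^{(t)}$. Write $d=d_{l-1}$, $\lambda=\lambda_l$ and $q=q_l$. We apply Lemma \ref{lem:basic} with $(b,w)$ taken from $\theta_*^{(t)}$. By (W2), the $e_i$ are independent and centered given $V$. Their variance is at most $\nu^2$, where $\nu=\sigma_l$ for a linear neuron and $\nu=1/2$ for a logistic one. In both cases Assumption \ref{as:3} gives $\nu^2/n\le C\lambda^2$. We shall choose $\kappa$ and $\xi$ so that
\begin{equation}\label{eq:goal}
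\E(\xi^2\mid V)\le C\lambda^2/\kappa .
\end{equation}

\emph{Layers $l\ge2$.} Assumptions \ref{as:1} and \ref{as:2} give $d\sigma_{l-1}^2\le C$ and $n\sigma_{l-1}^2\ge n\sigma_{l-1}^4/\sigma_l^2\succ\log d$. Apply Lemma \ref{lem:eigen} conditionally on the pre-activations of layer $l-1$. With $\kappa=c\sigma_{l-1}^2\le1$, the event $F=\{\Sigma\not\succeq\kappa I\}$ has probability at most $e^{-cn}$.

Let $\Pi$ be the orthogonal projection onto the span of $\one$ and the columns of $V$. By (\ref{eq:N}), $\alpha|a|\le\alpha N(a,v)+\alpha B\|v\|_1\le N(a,v)+\|v\|_1$. So (\ref{eq:noise}) holds with $\xi=\lambda+\|\Pi e\|/\sqrt n$, by the Cauchy--Schwarz inequality. Now $\E(\|\Pi e\|^2\mid V)\le\nu^2(d+1)$ and $d\le C/\kappa$, which proves (\ref{eq:goal}).

On $F$, the neuron's squared error, bias included, is at most $4R^2(d+1)\le C/\kappa$. This event contributes at most $Ce^{-cn}/\kappa\le C\lambda^2/\kappa^2$ to the expectation, because $\lambda^2/\kappa\ge c\nu^2/(n\sigma_{l-1}^2)\ge c/n$.

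\emph{Layer $l=1$.} Here $\bar V=0$ and $\Sigma=\Sigma_n$. This matrix has rank below $n$, so Assumption \ref{as:2}-(i) implies $p<n$ and $\Sigma_n\succeq\kappa I$ with $\kappa=\min\{1,\kappa_{\min}/2\}$. Put $S=V^Te/n$ and $T_j=(|S_j|-\lambda)_+$, and let $\bar e$ be the average of the $e_i$. Then $S^Tv\le\lambda\|v\|_1+\|T\|\|v\|$, so (\ref{eq:noise}) holds with $\xi=\lambda+|\bar e|+\|T\|/\sqrt\kappa$. Each $S_j$ is a centered Gaussian with variance at most $\tau^2=B^2\sigma_1^2/n$, and $\lambda^2\ge2\tau^2\log p$. Therefore
\[
\E T_j^2\le\int_0^\infty4x\,e^{-(\lambda^2+x^2)/(2\tau^2)}\,dx\le\frac{4\tau^2}{p}.
\]
Together with $\E\bar e^2=\sigma_1^2/n$, this proves (\ref{eq:goal}).

\emph{Summation.} Write $\kappa_l$ for the value of $\kappa$ in layer $l$. By (\ref{eq:basic}), (\ref{eq:goal}) and $q_l\ge1$, each neuron of layer $l$ has expected squared error at most $Cq_l\lambda_l^2/\kappa_l^2$ in its weights, and at most $\omega_n$ times this in its bias. Finally,
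\[
\sum_{l=1}^{h+1}d_lq_l\frac{\lambda_l^2}{\kappa_l^2}\le\eta_n\sum_{l=1}^{h+1}d_ld_{l-1}^s\frac{\lambda_l^2}{\kappa_l^2}\le C\eta_nr_n
\]
for either output layer, by Assumption \ref{as:3}. No constant depends on $t$.
\end{proof}

\subsection{Proof of Part (ii) of Theorem \ref{thm:main}}
\begin{proof}
Imputation at $\theta^*$ produces the law $\pi(Y,\Ymis\mid X,\theta^*)$. Relative entropy is nonnegative, so $M(\theta^*)=\theta^*$. The mean value inequality on the convex set $\Theta$ now gives
\[
\|\hat\theta^{(t)}-\theta^*\|\le\|\hat\theta^{(t)}-\theta_*^{(t)}\|+\rho^*\|\hat\theta^{(t-1)}-\theta^*\|.
\]
Taking expectations, using part (i) and iterating yields the stated bound; call it $\delta$. By Markov's inequality, $\E(\|\hat\theta^{(t)}-\theta^*\|\mid D_n)\le\sqrt\delta$ outside a set of datasets of probability at most $\sqrt\delta$. When $\delta\to0$, both the unconditional and the conditional convergence follow.
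\end{proof}

\section{Proofs of the Extensions}\label{app:ext}

\subsection{Proof of Remark \ref{rem:wide}}
\begin{proof}
Only the first layer changes. Put $\kappa=\kappa_{\min}$ and $G=\Sigma_n-\kappa I$. Given $v\ne0$, pick the index $j$ with probability $|v_j|/\|v\|_1$, and multiply the $j$th basis vector by $\|v\|_1\operatorname{sign}(v_j)$. The average $Z$ of $m$ independent such vectors is $m$-sparse and has mean $v$. Hence
\[
0\le\E Z^TGZ\le(1-1/m)v^TGv+B^2\|v\|_1^2/m,
\]
that is, $v^T\Sigma_nv\ge\kappa\|v\|^2-B^2\|v\|_1^2/(m-1)$.

Now let $(a,v)$ be the estimation error and $D^2=a^2+\|v\|^2$. On the event $\max\{|\bar e|,\|S\|_\infty\}\le\lambda/2$, inequality (\ref{eq:compare}) with $\gamma=1$ gives $N^2+\lambda\|v\|_1\le5\lambda\sqrt qD$. Thus $\|v\|_1^2\le25qD^2$, and the choice of $m$ gives $N^2\ge\kappa D^2/2$. It follows that $D\le10\lambda\sqrt q/\kappa$.

The complementary event has probability at most $2(p+1)p^{-6}$, and always $D^2\le4R^2(p+1)$. It therefore contributes at most $Cp^{-4}\le C\lambda^2$ to $\E D^2$, since $p\ge n$ and $n\sigma_1^2\to\infty$.
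\end{proof}

\subsection{Proof of Proposition \ref{prop:KL}}
\begin{proof}
Write $\E_0$ for expectation under $P_t^0$. The Donsker--Varadhan inequality $\E\Phi\le K_n+\log\E_0e^\Phi$ shows that $\E\Phi\le K_n+2$ whenever $\E_0e^\Phi\le3$. We apply this at the three places where Appendix \ref{app:parti} uses (W2).

First, $\Phi=cn1_F$ gives $P(F)\le C(K_n+1)/n$. So $F$ contributes at most $C(K_n+1)\lambda^2/\kappa^2$.

Second, let $l\ge2$. Under $P_t^0$ we have $\E_0(\exp(z^Te)\mid V)\le\exp(\nu^2\|z\|^2/2)$ for all $z$, by Hoeffding's lemma in the logistic case. Put $z=\Pi g/(\sqrt2\nu)$ and average over a standard Gaussian vector $g$ to obtain $\E_0\exp\{\|\Pi e\|^2/(4\nu^2)\}\le2^{(d+1)/2}$. We may thus take $\Phi=(\|\Pi e\|^2/(4\nu^2)-d-1)_+$, and $\xi^2\le C\lambda^2(d+\Phi)$. The term in $d$ is treated as before. Since $1+\|\bar V\|^2\le1+B^2d\le C/\kappa$, the term in $\Phi$ adds at most $C(K_n+1)\lambda^2/\kappa^2$ to the errors of the weights and the bias.

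Third, let $l=1$ and let $\xi$ be the least nonnegative number satisfying (\ref{eq:noise}). Then $(\E_0\xi)^2\le C\lambda^2$. As a supremum of affine functions of $e$ with gradients of norm at most $n^{-1/2}$, $\xi$ is $n^{-1/2}$-Lipschitz. Gaussian concentration gives $P_t^0(|\xi-\E_0\xi|>x)\le2\exp\{-nx^2/(2\sigma_1^2)\}$. We may thus take $\Phi=n(\xi-\E_0\xi)^2/(4\sigma_1^2)$, and $\E\xi^2\le C(K_n+1)\lambda^2$.

The bound for each neuron therefore holds with $q_l+K_n$ in place of $q_l$. The summation and the proof of part (ii) are unchanged.
\end{proof}

\end{document}
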